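# Pooling Weak Evidence: Well-Conditioned Linear Causal Models Are Learnable in Polynomial Time from Near-Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments are run to learn what interventions do, and every sample is costly. Finite-sample guarantees for causal discovery mostly rely on edges being strong enough to test one at a time. In a dense, well-conditioned model, however, most edges are weak. We study linear models on an unknown DAG with $n$ nodes, assuming causal sufficiency, sub-Gaussian data, and covariance eigenvalues between two known positive constants. We do not assume a known skeleton, a known observational distribution, sparsity, faithfulness, or a minimal causal effect.

We give a polynomial-time adaptive algorithm that uses $\tilde O(n/\varepsilon^2)$ observational and single-node interventional samples. For every node, it estimates the vector of total effects and the vector of structural coefficients to Euclidean error $\varepsilon$, with anytime-valid error bounds. The rate is optimal up to logarithmic factors. In contrast, $\Omega(n^2/\varepsilon^2)$ samples are needed if evidence is not pooled across interventions, if the design is fixed in advance, or if cycles or hidden confounding are allowed. The main step is a way to pool evidence along the causal order without knowing that order.

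## 1. Introduction

A causal model predicts the outcome of interventions, and observational data alone do not determine it. Much of the theory therefore asks how few nodes must be intervened on when each outcome is seen without noise (Eberhardt et al., 2005; Choo et al., 2022). Yan, Xu and Lipton (2024) instead charge for every sample. They separate a *query step*, which selects the next intervention, from an *update step*, which decides what the data establish. For linear models, they construct an anytime-valid update step from the skeleton, the observational distribution, and a lower bound $b$ on causal effects.

They also observe that evidence summed over many edges can be conclusive when no single edge is (their Remark C.9). They prove a gain from such pooling on a chain under uniform sampling. This leaves open how much pooling is worth for learning a whole model, and whether an efficient query step can collect the gain.

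The question matters most for dense graphs. When the covariance is well conditioned, the effects of a node form a vector of bounded norm. A node with $\Omega(n)$ children then forces $b=O(n^{-1/2})$, so testing a typical edge takes $\Omega(n)$ samples at an endpoint. These edges cannot be ignored, because together they may carry the entire effect. Estimating each interventional mean to error $\varepsilon$ by averaging takes order $n^2/\varepsilon^2$ samples in total.

There is reason to hope for less. The covariance and a causal order determine the model, and an order has only $O(n\log n)$ bits. To turn this hope into a discovery method, we need two properties.

1. **Polynomial time.** There are $n!$ orders, and the edge weights change with the order. We cannot search over orders, and we have no fixed set of comparisons to sort by.
2. **A certified guarantee for every node.** A small average error allows some interventions to be predicted badly. We want one error bound that holds for all nodes, whenever the experiment is stopped.

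We obtain both at a near-optimal sample cost. Acyclicity gives each effect vector two complementary sets of zeros, which are a prefix and a suffix of the causal order. All nodes share this order. Precise measurements of a few nodes can therefore tell us which aggregate tests to run on the others.

**Our Contributions:** The upper bounds assume a linear, acyclic, causally sufficient model with sub-Gaussian data and bounded covariance eigenvalues. In Section 3, we verify any claimed set of causal effects, up to a constant-factor gap in the error, with $\tilde O(n/\varepsilon^2)$ samples. In Section 4, we develop the pooling procedure. In Section 5, we combine the two into a polynomial-time, anytime-valid learner that uses $\tilde O(n/\varepsilon^2)$ samples (Theorem 5.2). To our knowledge, no earlier algorithm achieves this guarantee on dense graphs with $o(n^2)$ single-node samples. In Section 6, we prove that the rate is optimal up to logarithms, and that the saving of a factor $n$ requires pooling, adaptivity, acyclicity and causal sufficiency.

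The result is theoretical. Its logarithmic factors are large, and we have not optimized them.

## 2. Problem Setup

Let $V=[n]$ with $n\ge4$. We write $1_S$ for the indicator vector of $S$, $1_v$ for $1_{\{v\}}$, and $x_S$ for $x$ with the coordinates outside $S$ set to zero. The norm $\|\cdot\|$ is the Euclidean or operator norm.

The data satisfy $X=BX+u$, with an edge $w\to v$ whenever $B_{vw}\ne0$. Let $\Sigma=\mathrm{Cov}(X)$ and $\Theta=\Sigma^{-1}$. For $\kappa\ge1$, the class $\mathcal M(\kappa)$ consists of the models such that:

- the graph is acyclic;
- the noises $u_v$ are independent and centered, with variances $\omega_v$;
- $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$, and $\mathbb E e^{\langle q,X\rangle}\le e^{\kappa\|q\|^2/2}$ for all $q$.

For Gaussian noise, the last inequality follows from the eigenvalue bound. The learner knows only $n$ and $\kappa$.

At each step, the learner draws one observational sample or one sample under an intervention. Intervening on $v$ adds $1$ to its structural equation. The sample is then distributed as $X+\mu^v$, where
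$$\mu^v=(I-B)^{-1}1_v$$
lists the total effects of $v$. We write $\beta^v=B^\top1_v$ for the coefficients in the equation of $v$.

**Definition 2.1** (Anytime-valid learner)**.** After $t$ samples, a learner reports estimates $\hat\mu^v_t,\hat\beta^v_t$ and a radius $\varepsilon_t$. It is *anytime valid at level $\alpha$* if, for every model in $\mathcal M(\kappa)$,
$$\Pr\big(\exists t,v:\ \max\{\|\hat\mu^v_t-\mu^v\|,\|\hat\beta^v_t-\beta^v\|\}>\varepsilon_t\big)\le\alpha .$$

For the analysis, fix a topological order. Let $P_v$ and $N_v$ be the sets of nodes strictly before and strictly after $v$.

**Lemma 2.2** (Complementary zeros)**.** *Every model in $\mathcal M(\kappa)$ has the following properties.*

1. *$\mu^v_v=1$, and $\mu^v$ vanishes on $P_v$.*
2. *$\Theta\mu^v=(1_v-\beta^v)/\omega_v$, which vanishes on $N_v$.*
3. *$\langle\Theta\mu^v,\mu^w\rangle=0$ for $w\neq v$.*
4. *Each $\omega_v$ and each singular value of $(I-B)^{-1}$ lies in $[1/\kappa,\kappa]$. In particular, $\|\mu^v\|\le\kappa$.*

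We use the data in two ways. To *measure $v$ at precision $s$*, we average $\lceil2\kappa\Lambda/s^2\rceil$ fresh samples from the intervention on $v$, where $\Lambda\ge1$ is a confidence parameter. For each $q$ chosen beforehand, the average $\bar X^v$ satisfies
$$|\langle q,\bar X^v-\mu^v\rangle|\le s\|q\|\quad\text{with probability at least }1-2e^{-\Lambda}.\tag{1}$$
We also estimate $\Theta$, using the following standard fact (see Appendix B).

**Fact 1.** For $0<\zeta\le\kappa$, inverting the sample covariance of $O(\kappa^{O(1)}(n+\log(1/\delta))/\zeta^2)$ observational samples gives a symmetric $\hat\Theta$ with $\|\hat\Theta-\Theta\|\le\zeta$, with probability at least $1-\delta$.

A *candidate* is a family $(\hat\mu^v)_{v\in V}$ with $\hat\mu^v_v=1$. Its errors are $x^v=\hat\mu^v-\mu^v$. Running times count real arithmetic operations and symmetric eigendecompositions. Appendix A discusses related work.

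## 3. Verifying causal effects via invariance

We begin with the update step. Given a candidate, we want to find the nodes whose estimates are still wrong.

### 3.1. An error at one node is visible at the others

If $\hat\mu^v$ is correct, then $\langle\Theta\hat\mu^v,X\rangle$ is a multiple of $u_v$, and interventions on other nodes do not move its mean. This is the invariance principle of Peters et al. (2016). It has a quantitative converse.

**Lemma 3.1.** *For every model in $\mathcal M(\kappa)$, every candidate and every $v$,*
$$\frac{\|x^v\|}{2\kappa^3}\le\Big(\sum_{w\ne v}\langle\Theta\hat\mu^v,\mu^w\rangle^2\Big)^{1/2}\le\kappa^2\|x^v\|.$$

### 3.2. Sharing one experiment among all nodes

The sum above may have one large term or many small ones. We cover both cases by precision sampling (Andoni et al., 2011). We rank the nodes at random and give the node of rank $i$ a number of samples proportional to $n/i$. The same samples serve all $n$ tests.

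**Theorem 3.2** (Verification)**.** *Let the model be in $\mathcal M(\kappa)$, and let $0<\varepsilon\le\kappa$ and $0<\delta<1/2$. Given a candidate, a polynomial-time procedure uses $O(\kappa^{O(1)}n\varepsilon^{-2}\log^3(n/\delta))$ samples and flags a set of nodes. With probability at least $1-\delta$, it flags every $v$ with $\|x^v\|\ge\varepsilon$, and no $v$ with $\|x^v\|\le\varepsilon/(96\kappa^5)$.*

## 4. Pooling evidence along an unknown order

To improve a flagged estimate, we need a direction that correlates with its error. By (1), trying polynomially many directions costs only a logarithmic factor. It is therefore enough to construct a list that contains one good direction.

### 4.1. Every error is exposed on a prefix or a suffix

Let $x=x^v$. Lemma 2.2 gives $x_{P_v}=\hat\mu^v_{P_v}$ and $(\Theta x)_{N_v}=(\Theta\hat\mu^v)_{N_v}$. Since $x_v=0$,
$$x^\top\Theta x=\langle\hat\mu^v_{P_v},\Theta x\rangle+\langle(\Theta\hat\mu^v)_{N_v},x\rangle .$$
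Thus a good direction comes from restricting a *known* vector to a prefix or suffix of the causal order.

**Definition 4.2.** A *task* is a pair $(a,z)$ of vectors in $\mathbb R^n$, where $a$ is known, $z$ is unknown, and $\|z\|\le1$. It is *$\tau$-exposed* for a linear order on $V$ if some prefix $S\ne V$ satisfies $\|a_S\|\le1$ and $\langle a_S,z\rangle\ge\tau$.

**Lemma 4.3.** *Let the model be in $\mathcal M(\kappa)$. Suppose that $\varepsilon/(576\kappa^5)\le\|x^v\|\le\varepsilon\le\kappa$ and $\|\hat\Theta-\Theta\|\le10^{-4}\varepsilon\kappa^{-7}$. Define the forward and backward tasks of $v$ by*
$$\Big(\frac{\hat\mu^v}{\varepsilon},\ \frac{\hat\Theta x^v}{2\kappa\varepsilon}\Big)\qquad\text{and}\qquad\Big(\frac{\hat\Theta\hat\mu^v}{3\kappa\varepsilon},\ \frac{x^v}{\varepsilon}\Big).$$
*With $\tau=10^{-7}\kappa^{-12}$, either the forward task is $\tau$-exposed for the causal order, or the backward task is $\tau$-exposed for its reverse.*

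### 4.2. Learning which directions to test

Now consider any family of tasks $(a^v,z^v)_{v\in A}$, with a known probability distribution $p$ on $A$. A *probe* of $v$ at precision $s$ costs $s^{-2}$. It returns a vector $\tilde z$ with $\|\tilde z-z^v\|_\infty\le s$, which may otherwise depend arbitrarily on the past.

For $0<\tau\le1$, set
$$h=\lceil\log_2n\rceil,\quad J=\lfloor\log_2(4n/\tau^2)\rfloor+1,\quad\theta=\frac{\tau}{2J},\quad\gamma=\frac{\theta^2}{96h\sqrt{2J}} .$$
For each scale $k\in\{1,2,4,\dots,2^{J-1}\}$, let $F^v_k=\{w:\frac1{2k}<(a^v_w)^2\le\frac1k\}$.

---
**Algorithm 1** Pooling

Start with empty lists $\mathcal D_v$. For each scale $k$, set
$$s=\frac{\theta}{12\sqrt k},\qquad\lambda=\frac{\theta^2k}{128hJ},\qquad D_v=\sqrt k\,\mathrm{diag}\big(a^v_{F^v_k}\big),\qquad W=0\in\mathbb R^{n\times n},$$
and repeat the following $T=\lceil nh^2/\lambda\rceil$ times.

1. While $(e^W)_{ww}>4h$ for some $w$, subtract $1_w1_w^\top$ from $W$.
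2. For each $v\in A$, put $K_v=D_ve^WD_v$ and $Q_v=K_v(K_v+\lambda I)^{-1}$. Add the nonzero columns of $Q_v$, normalized, to $\mathcal D_v$.
3. Draw $v\sim p$ and probe it at precision $s$, obtaining $\tilde z$. Minimize $f(y)=\|y\|^2+y^\top K_vy/\lambda$ over $\|y-\tilde z\|_\infty\le2s$, to additive accuracy $1$.
4. If $f(y)\le2$, add $gg^\top$ to $W$, where $g=D_vy/\sqrt2$.

Return the lists $\mathcal D_v$.

---

**Proposition 4.4** (Pooling)**.** *Algorithm 1 runs in time polynomial in $n$, $|A|$ and $1/\tau$. Its probes cost $O(nJ^9/\tau^4)$ in total. For every fixed linear order on $V$,*
$$\mathbb E\,p\big(\{v:\ v\text{ is }\tau\text{-exposed, and }|\langle q,z^v\rangle|\le\gamma\text{ for all }q\in\mathcal D_v\}\big)\le\tfrac14 .$$

The matrix $e^W$ records which coordinates to average together. If its averages miss a task exposed at scale $k$, one probe of cost $\tilde O(k)$ lowers a potential by $\tilde\Omega(k)$. The potential can fall by only $\tilde O(n)$, because the prefixes of one order are nested. Each scale therefore costs $\tilde O(n)$.

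## 5. Anytime-valid discovery

We now alternate verification and pooling. In both tasks of Lemma 4.3, $z^v=Gx^v/\varepsilon$, where $G$ is $\hat\Theta/(2\kappa)$ or $I$. To probe at precision $s$, we measure $v$ at precision $s\varepsilon$ and return $G(\hat\mu^v-\bar X^v)/\varepsilon$. From here on, $\tau=10^{-7}\kappa^{-12}$.

---
**Algorithm 2** Refining a candidate whose errors are at most $\varepsilon$

Estimate $\Theta$ to accuracy $10^{-4}\varepsilon\kappa^{-7}$. Set $A=V$ and $c_v=0$ for all $v$. Make at most $L=\lceil12/\gamma^2+4\ln(10n)\rceil+1$ passes of the following steps.

1. Apply Theorem 3.2 with tolerance $\varepsilon/6$ and $\delta=1/(20L)$. Remove the unflagged nodes from $A$. Stop if $A$ is empty.
2. Let $p(v)\propto2^{-c_v}$ on $A$. Run Algorithm 1 once on the forward tasks and once on the backward tasks. Convert each $q\in\mathcal D_v$ into the direction $d=(Gq)_{V\setminus\{v\}}$.
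3. Measure each $v\in A$ at precision $\gamma\varepsilon/4$. If one of its directions $d$ and a sign $\sigma\in\{\pm1\}$ satisfy $\sigma\langle d,\hat\mu^v-\bar X^v\rangle\ge3\gamma\varepsilon/4$, choose one such pair. Subtract $\sigma\gamma\varepsilon d/2$ from $\hat\mu^v$, and increase $c_v$ by one.

Return the candidate.

---

**Proposition 5.1.** *Let the model be in $\mathcal M(\kappa)$, and suppose all input errors have norm at most $\varepsilon\le\kappa$. With a suitable $\Lambda=O(\log(n\kappa))$, Algorithm 2 uses $O(\kappa^{O(1)}n\varepsilon^{-2}\log^{17}n)$ samples and polynomial time. With probability at least $3/4$, all output errors have norm at most $\varepsilon/6$.*

Repeating this refinement gives the main result.

**Theorem 5.2.** *For every $\kappa\ge1$ and $0<\alpha<1/2$, there is a learner for $\mathcal M(\kappa)$ that is anytime valid at level $\alpha$ and has the following property. For every $0<\varepsilon<1$, its radius is at most $\varepsilon$ after*
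$$O\!\Big(\kappa^{O(1)}\,\frac{n\log^{17}n}{\varepsilon^2}\,\log\frac{\log(4/\varepsilon)}{\alpha}\Big)$$
*samples, counting both observational and interventional ones. Its running time up to that point is polynomial in $n$, $\kappa$, $1/\varepsilon$ and $\log(1/\alpha)$.*

**Corollary 5.3** (Orientation)**.** *For this learner and every model in $\mathcal M(\kappa)$, the following hold at all times with probability at least $1-\alpha$.*

1. *The set $\{w\to v:|(\hat\beta^v_t)_w|>\varepsilon_t\}$ contains only true edges, and contains every edge with $|B_{vw}|>2\varepsilon_t$.*
2. *One can compute in polynomial time an order in which the true edges that point backward satisfy $\sum B_{vw}^2=O(n\varepsilon_t^2\log n\log\log n)$.*

The first part is an anytime-valid partially oriented graph in the sense of Yan et al. (2024), obtained without a skeleton. The second part covers weak edges. For constant $\kappa$, suppose there are $\Theta(n^2)$ edges, each of strength $\Theta(n^{-1/2})$. Then $\tilde O(n)$ samples in total orient 99% of them correctly.

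*Remark 5.4.* The same bounds hold for hard interventions $do(X_v=1)$. Such a sample is distributed as $\mu^v+(X-X_v\mu^v)$. Its noise is sub-Gaussian with parameter $\kappa(1+\kappa)^2$, which changes only the number of samples in (1).

## 6. What the near-linear rate requires

In the following bounds, the noise is Gaussian and the learner is told $\Sigma$ exactly. The learner *succeeds* if $\|\hat\mu^v-\mu^v\|\le\varepsilon$ for all $v$.

**Theorem 6.1.** *Let $n$ exceed an absolute constant, let $0<\varepsilon\le1/200$, and consider a learner that takes at most $t$ samples.*

1. *If it succeeds on $\mathcal M(2)$ with probability at least $1-\alpha\ge3/4$, then $t=\Omega(n\varepsilon^{-2}\log(1/\alpha))$. This holds even for faithful models with a known essential graph.*

*In each of the following cases, success with probability $1/2$ requires $t=\Omega(n^2/\varepsilon^2)$.*

2. *(No pooling.) The class is $\mathcal M(2)$. For each $v$, the estimate $\hat\mu^v$ and the decision to sample $v$ again depend only on $\Sigma$, the samples at $v$, and independent randomness.*
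3. *(Fixed design.) The class is $\mathcal M(2)$, and the number of samples at each node is fixed before $\Sigma$ or any data are seen.*
4. *(Cycles or confounding.) The learner is unrestricted, but either acyclicity or independence of the noises is dropped from $\mathcal M(2)$.*

Together, Theorem 5.2 and part 2 show that on well-conditioned linear models, pooling is worth a factor of $n$ in the worst case, up to logarithms.

## 7. Conclusion

A well-conditioned, causally sufficient linear DAG model can have order $n^2$ coefficients. We have shown that, with sub-Gaussian data, every effect vector can nevertheless be learned and certified in polynomial time from $\tilde O(n/\varepsilon^2)$ samples. Two questions remain open: whether the polynomial dependence on $\kappa$ can be removed, and whether the logarithmic factors can be reduced enough for practical use.

## Impact Statement

This work is theoretical. Its error bounds need not hold under hidden confounding, feedback or nonlinearity, so these assumptions should be examined before the bounds inform a decision.

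## A. More Related Works

**Finite-Sample Causal Discovery:** Our sampling model, the requirement of anytime validity, and the idea of pooling inconclusive evidence come from Yan et al. (2024). They seek exact orientation under a minimal effect and need no eigenvalue bounds. Greenewald et al. (2019) treat trees. Elahi et al. (2024) give a track-and-stop method for discrete variables with a known, faithful observational distribution.

The closest recent work is Xu and Zhang (2026), who also learn linear Gaussian coefficients adaptively without prior data. They assume a minimal edge weight and seek the exact graph with entrywise accuracy. Their sample bound is asymptotic in the confidence level at fixed dimension, and their analysis uses optimization oracles over causal models.

**Estimating Causal Models:** Acharya et al. (2018) learn and test interventional distributions when the graph is known. Hütter and Rigollet (2019) obtain Frobenius-norm rates for sparse cyclic models from multi-node experiments. Their rates grow with the in-degree.

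**Faithfulness:** Uhler et al. (2013) show that strong faithfulness is restrictive. Mazaheri et al. (2026) weaken it using hard interventions. In linear models, their quantitative condition is a lower bound on each edge weight. We avoid such bounds by measuring error in the effects.

**Sorting and Online Learning:** Noisy sorting (Braverman and Mossel, 2008; Mao et al., 2018) and generalized sorting (Daliri and Mackey, 2026) recover an order from pairwise comparisons. In our setting, the sign and strength of each comparison depend on the unknown order.

Algorithm 1 uses matrix exponentiated updates (Tsuda et al., 2005; Arora and Kale, 2007). Hazan et al. (2012) applied such updates to orders, through a semidefinite representation with logarithmic diagonal. Our matrix $C^*$ below plays that role. Solving a few tasks at high cost to make others cheap also appears in lifelong learning (Balcan et al., 2015). What we add is the reduction in Lemma 4.3 and the matching of probe cost to potential decrease at every scale.

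## B. Deferred Proofs from Sections 2 and 3

Let $M=(I-B)^{-1}$ and $\Omega=\mathrm{diag}(\omega)$, so that $\Sigma=M\Omega M^\top$.

**Proof of Lemma 2.2.** The matrix $M$ is unit triangular in the causal order, which gives part 1. The identities $\Theta M=(I-B)^\top\Omega^{-1}$ and $M^\top\Theta M=\Omega^{-1}$ give parts 2 and 3. Next,
$$\omega_v=(1_v-\beta^v)^\top\Sigma(1_v-\beta^v)\ge1/\kappa,\qquad\omega_v\le\Sigma_{vv}\le\kappa .$$
Hence $\kappa^{-1}\Sigma\preceq MM^\top\preceq\kappa\Sigma$, which gives part 4. ∎

**Proof of Fact 1.** We use Theorem 6.5 of Wainwright (2019). Under our sub-Gaussian assumption, the covariance of $m$ samples satisfies, for universal constants $c_i$ and all $\xi>0$,
$$\Pr\Big(\|\hat\Sigma-\Sigma\|/\kappa\ge c_1\big(\sqrt{n/m}+n/m\big)+\xi\Big)\le c_2e^{-c_3m\min(\xi,\xi^2)}.$$
The stated sample size thus gives $\|\hat\Sigma-\Sigma\|\le\zeta/(2\kappa^2)\le1/(2\kappa)$. Then $\|\hat\Theta\|\le2\kappa$, and $\|\hat\Theta-\Theta\|\le\|\hat\Theta\|\,\|\hat\Sigma-\Sigma\|\,\|\Theta\|\le\zeta$. If $\hat\Sigma$ is singular, we set $\hat\Theta=I$. ∎

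**Proof of Lemma 3.1.** Write $x=x^v$, and let $R$ be the middle quantity. By part 3 of Lemma 2.2, $R$ is the norm of $M^\top\Theta x$ with coordinate $v$ deleted. So $R\le\kappa^2\|x\|$.

For the other direction, write $x=Mc$, so that $M^\top\Theta x=\Omega^{-1}c$. Then $\|c_{V\setminus\{v\}}\|\le\kappa R$, and $x'=\sum_{w\ne v}c_w\mu^w$ has norm at most $\kappa^2R$. Since $x=x'+c_v\mu^v$ and $x_v=0$, we have $c_v=-x'_v$. Therefore $\|x\|\le(1+\kappa)\|x'\|\le2\kappa^3R$. ∎

**Proof of Theorem 3.2.** Flag at once every $v$ with $\|\hat\mu^v\|>2\kappa$, since its error exceeds $\kappa$. We now treat the other nodes.

Put $r=\varepsilon/(4\kappa^3)$. By Fact 1, obtain $\|\hat\Theta-\Theta\|\le r/(48\kappa^2)$ with failure probability $\delta/3$, and condition on such a $\hat\Theta$. Define
$$\rho^v=\big(\langle\hat\Theta\hat\mu^v,\mu^w\rangle\big)_{w\ne v}.$$
Replacing $\Theta$ by $\hat\Theta$ changes this vector by at most $\|M\|\,\|\hat\Theta-\Theta\|\,\|\hat\mu^v\|\le r/24$. Lemma 3.1 then gives
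$$\|x^v\|\ge\varepsilon\ \Rightarrow\ \|\rho^v\|\ge r,\qquad\quad\|x^v\|\le\frac{\varepsilon}{96\kappa^5}\ \Rightarrow\ \|\rho^v\|\le\frac r{12}.$$

*The test.* Let $s_i=\frac r6\sqrt{i/n}$. In one round, draw a uniform permutation $\pi$ of $V$ and measure each $w$ at precision $s_{\pi(w)}/(4\kappa^2)$. Node $v$ receives a vote if $|\langle\hat\Theta\hat\mu^v,\bar X^w\rangle|>2s_{\pi(w)}$ for some $w\ne v$. Run $\lceil8\ln(3n/\delta)\rceil$ rounds, and flag the nodes that receive a vote in more than half of them.

We have $\|\hat\Theta\hat\mu^v\|\le4\kappa^2$. By (1) with $\Lambda=O(\log(n/\delta))$, every $\rho^v_w$ is estimated within $s_{\pi(w)}$ in every round, except with probability $\delta/3$. On this event,
$$\exists w:|\rho^v_w|>3s_{\pi(w)}\quad\Rightarrow\quad v\text{ receives a vote}\quad\Rightarrow\quad\exists w:|\rho^v_w|>s_{\pi(w)}.$$
The two outer events depend only on $\pi$.

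*Small errors.* If $\|\rho^v\|\le r/12$, the right-hand event has probability at most $\sum_w36(\rho^v_w)^2/r^2\le1/4$.

*Large errors.* Suppose $\|\rho^v\|\ge r$. Let $m_w$ be the number of ranks $i$ with $3s_i<|\rho^v_w|$, so that $m_w\ge\min\{n,\,4n(\rho^v_w)^2/r^2-1\}$. If some $m_w=n$, the left-hand event is certain. Otherwise $\sum_wm_w\ge3n$.

In the latter case, reveal the ranks in decreasing order of $m_w$. If every earlier node $w'$ had $\pi(w')>m_{w'}$, then the ranks $1,\dots,m_w$ are still unused. So $\pi(w)\le m_w$ with conditional probability at least $m_w/n$. The left-hand event therefore fails with probability at most $\prod_w(1-m_w/n)\le e^{-3}<1/4$.

Hoeffding's inequality, applied to the outer events, bounds the chance of a wrong majority by $\delta/(3n)$ per node. Each round uses $O(\kappa^5\Lambda r^{-2}\sum_in/i)$ samples, which gives the stated total. ∎

## C. Deferred Proofs from Section 4

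### C.1. Proof of Lemma 4.3

Drop the index $v$, and let $\Delta=\hat\Theta-\Theta$. Since $\|\Delta\|\le1/(2\kappa)$, we have $(2\kappa)^{-1}I\preceq\hat\Theta\preceq2\kappa I$. Both unknown vectors therefore have norm at most $1$. Lemma 2.2 gives
$$\hat\mu_P=x_P,\qquad(\hat\Theta\hat\mu)_N=(\hat\Theta x)_N+(\Delta\mu)_N.\tag{2}$$
Thus $\|\hat\mu_P\|\le\varepsilon$ and $\|(\hat\Theta\hat\mu)_N\|\le3\kappa\varepsilon$. These are the required bounds on $\|a_S\|$ for $S=P$ and $S=N$.

Also $\|\Delta\mu\|\le10^{-4}\varepsilon\kappa^{-6}\le\|x\|/(4\kappa)$. Using (2) and $x_v=0$,
$$\langle\hat\mu_P,\hat\Theta x\rangle+\langle(\hat\Theta\hat\mu)_N,x\rangle=x^\top\hat\Theta x+\langle(\Delta\mu)_N,x\rangle\ge\frac{\|x\|^2}{4\kappa}.$$
One of the two terms on the left is at least $\|x\|^2/(8\kappa)$. The normalization divides it by at most $3\kappa\varepsilon^2$, leaving at least $(24\cdot576^2\kappa^{12})^{-1}\ge\tau$. ∎

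### C.2. Proof of Proposition 4.4

**Step 1: each exposed task has a scale.** Let $v$ be exposed by the prefix $S$. All coordinates in $S$ have $(a^v_w)^2\le1$. Those in no $F^v_k$ have $(a^v_w)^2\le2^{-J}<\tau^2/(4n)$, so they contribute at most $\tau/2$ to $\langle a^v_S,z^v\rangle$. Hence one of the $J$ scales contributes at least $\theta$. At that scale,
$$\langle1_S,D_vz^v\rangle\ge\theta\sqrt k,\qquad|S\cap F^v_k|\le2k.\tag{3}$$
The second inequality follows from $\|a^v_S\|\le1$.

Let $A_k$ be the set of tasks that satisfy (3) for some prefix $S\neq V$. Fix $k$ for Steps 2–5. Note that all entries of $D_v$ have magnitude at most $1$.

**Step 2: the potential.** For each $j=0,\dots,h-1$, cut the order into consecutive blocks of length $2^j$, the last possibly shorter. Let $C^*=\sum_Y1_Y1_Y^\top$, summed over all these blocks. This matrix is positive semidefinite, and its diagonal entries equal $h$.

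By binary expansion, each prefix $S\ne V$ is a disjoint union of at most $h$ blocks. Cauchy–Schwarz gives
$$g^\top C^*g\ge\langle1_S,g\rangle^2/h\quad\text{for all }g.\tag{4}$$
Define $\Phi(W)=\operatorname{tr}e^W-\operatorname{tr}(C^*W)$, so that $\Phi(0)=n$. If $\xi$ is the largest eigenvalue of $W$, then
$$\Phi(W)\ge e^\xi-nh\xi\ge nh-nh\ln(nh)\ge\Phi(0)-2nh^2.\tag{5}$$

**Step 3: no update raises the potential much.** We use the Golden–Thompson inequality: $\operatorname{tr}e^{W+W'}\le\operatorname{tr}(e^We^{W'})$ for symmetric $W,W'$.

A subtraction in line 1 changes $\Phi$ by at most $-(1-e^{-1})(e^W)_{ww}+h\le-h$.

In line 4, the condition $f(y)\le2$ gives $\|g\|\le1$ and $g^\top e^Wg=y^\top K_vy/2\le\lambda$. Since $e^{gg^\top}\preceq I+2gg^\top$,
$$\Phi(W+gg^\top)-\Phi(W)\le2\lambda-g^\top C^*g\le2\lambda.\tag{6}$$

**Step 4: a missed task lowers the potential.** Suppose first that $|(Q_vz^v)_w|>s$ for some $w$. The inequality $\xi^2/(\xi+\lambda)^2\le\xi/(4\lambda)$ for $\xi\ge0$ gives
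$$\|Q_v1_w\|^2\le\frac{(K_v)_{ww}}{4\lambda}\le\frac h\lambda .$$
Since $Q_v$ is symmetric, the normalized column $q\in\mathcal D_v$ then satisfies $|\langle q,z^v\rangle|>s\sqrt{\lambda/h}=\gamma$.

Call $v\in A_k$ *missed* in an iteration if instead $\|Q_vz^v\|_\infty\le s$. Suppose line 3 draws a missed task. The vector
$$y_0=z^v-Q_vz^v=\lambda(K_v+\lambda I)^{-1}z^v$$
is feasible, and $f(y_0)=\lambda\,z^{v\top}(K_v+\lambda I)^{-1}z^v\le1$. So the computed $y$ has $f(y)\le2$, and line 4 makes an update.

This $y$ satisfies $\|y-z^v\|_\infty\le3s$. By (3),
$$\langle1_S,D_vy\rangle\ge\theta\sqrt k-2k\cdot3s=\theta\sqrt k/2 .$$
By (4), $g^\top C^*g\ge\theta^2k/(8h)=16J\lambda$.

**Step 5: few tasks are always missed.** Let $U_i$ be the set of tasks missed in iteration $i$. It is determined before the draw in line 3. By Steps 3 and 4, the expected change of $\Phi$ in that iteration is at most $2\lambda-16J\lambda\,\mathbb E\,p(U_i)$.

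Let $U$ be the set of tasks in $A_k$ whose final list has no $q$ with $|\langle q,z^v\rangle|>\gamma$. Step 4 shows that $U\subseteq U_i$ for all $i$. Summing over the iterations and using (5),
$$16J\lambda T\;\mathbb E\,p(U)\le2\lambda T+2nh^2\le4\lambda T .$$
So $\mathbb E\,p(U)\le1/(4J)$. Summing over the $J$ scales gives the bound $1/4$.

**Step 6: cost and time.** Since $k\le4n/\tau^2$, we have $\lambda\le n$, and so $T\le2nh^2/\lambda$. One scale costs $T/s^2=O(nh^3J/\theta^4)$. As $h\le J$, all scales together cost $O(nJ^9/\tau^4)$.

By (5) and Step 3, line 1 makes at most $2nh^2+2\lambda T\le6nh^2$ subtractions per scale. Line 3 minimizes a quadratic over a box, with Hessian between $2I$ and $2(1+4nh/\lambda)I$. Projected gradient descent solves this in polynomial time. ∎

## D. Deferred Proofs from Section 5

**Proof of Proposition 5.1.** The algorithm uses (1) for $\mathrm{poly}(n,\kappa)$ vectors $q$, each chosen before the corresponding samples are drawn. Choose $\Lambda=O(\log(n\kappa))$ so that all these uses succeed except with probability $1/20$. Allow probability $1/20$ for an inaccurate $\hat\Theta$. The verifications fail with total probability at most $1/20$.

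Consider an idealized run in which every failed estimate, measurement or verification is replaced by a correct one. It agrees with the real run with probability at least $17/20$. We analyze the idealized run, in which all probes are valid.

*Updates reduce the error.* An accepted direction has $\|d\|\le1$, $d_v=0$ and $\sigma\langle d,x^v\rangle\ge\gamma\varepsilon/2$. Hence
$$\|x^v-\sigma\gamma\varepsilon d/2\|^2\le\|x^v\|^2-\gamma^2\varepsilon^2/4 .$$
Errors therefore stay at most $\varepsilon$, and $c_v\le H:=4/\gamma^2$. A node leaves $A$ only when its error is below $\varepsilon/6$, and it is not changed afterwards.

*Each pass makes many updates.* After line 1, every $v\in A$ has $\|x^v\|>\varepsilon/(576\kappa^5)$. By Lemma 4.3, one of its two tasks is exposed. Apply Proposition 4.4 to the causal order and to its reverse. Conditionally on the past, the expected $p$-mass of nodes having a listed $q$ with $|\langle q,z^v\rangle|>\gamma$ is at least $1/2$. For such a node, $x^v_v=0$ gives
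$$|\langle d,x^v\rangle|=\varepsilon|\langle q,z^v\rangle|>\gamma\varepsilon ,$$
so line 3 updates it.

*Termination.* Let $\Psi_i=\sum_{v\in A}2^{-c_v}$ after line 1 of pass $i$, with $\Psi_i=0$ once the run has stopped. An update halves the weight of its node, so $\mathbb E\Psi_{i+1}\le\frac34\mathbb E\Psi_i$. If $A$ is nonempty, then $\Psi_i\ge2^{-H}$. Since $L-1\ge3H+4\ln(10n)$, Markov's inequality gives
$$\Pr(\Psi_L>0)\le2^Hn(3/4)^{L-1}\le1/10 .$$
The total failure probability is at most $3/20+1/10=1/4$.

*Resources.* We have $J=O(\log(n\kappa))$, and both $\gamma^{-2}$ and $L$ are $O(J^7/\tau^4)$. In one pass, line 2 uses $O(\kappa\Lambda\varepsilon^{-2}nJ^9/\tau^4)$ samples. This dominates lines 1 and 3, up to powers of $\kappa$. Multiplying by $L$ gives the sample bound, which holds on every run. The idealized run takes polynomial time. We abort any real run that exceeds this time bound and return its input. ∎

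**Proof of Theorem 5.2.** Put $\eta_\ell=\kappa2^{-\ell}$ and $\delta_\ell=\alpha/(4\ell^2)$. Start from $\hat\mu^v=1_v$ and $\hat\beta^v=0$. By Lemma 2.2, both errors are at most $\eta_0$.

*Total effects.* In stage $\ell\ge1$, run Algorithm 2 independently $\lceil8\ln(1/\delta_\ell)\rceil$ times on the current candidate, with $\varepsilon=\eta_{\ell-1}$. Suppose the current errors are at most $\eta_{\ell-1}$. By Hoeffding's inequality, more than half of the runs succeed, except with probability $\delta_\ell$.

We then use the median selection of Nemirovsky and Yudin (1983). For each $v$, choose an output that lies within $\eta_{\ell-1}/3$ of more than half of the outputs, or any output if there is none. Every successful output qualifies, and every qualifying output is within $\eta_{\ell-1}/3$ of a successful one. The chosen output therefore has error at most $\eta_{\ell-1}/3+\eta_{\ell-1}/6=\eta_\ell$.

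*Coefficients.* Obtain $\|\hat\Theta-\Theta\|\le\eta_\ell/2$ with failure probability $\delta_\ell$. Let $\varphi=\Theta\mu^v$ and $\hat\varphi=\hat\Theta\hat\mu^v$. Then $\|\varphi\|\le\kappa^2$ and $\|\hat\varphi-\varphi\|\le2\kappa\eta_\ell$. Set
$$\hat\omega_v=1/\max(\hat\varphi_v,1/\kappa),\qquad\hat\beta^v=-\hat\omega_v\,\hat\varphi_{V\setminus\{v\}}.$$
By Lemma 2.2, $\varphi_v=1/\omega_v\ge1/\kappa$ and $\beta^v=-\omega_v\varphi_{V\setminus\{v\}}$. Hence $|\hat\omega_v-\omega_v|\le\kappa^2\|\hat\varphi-\varphi\|$, and
$$\|\hat\beta^v-\beta^v\|\le(\kappa+\kappa^4)\|\hat\varphi-\varphi\|\le4\kappa^5\eta_\ell .$$

*Validity and cost.* At each time, report the estimates of the last completed stage $\ell$, with radius $4\kappa^5\eta_\ell$. Some report is wrong with probability at most $2\sum_\ell\delta_\ell<\alpha$. The radius is at most $\varepsilon$ once $\ell=\lceil\log_2(4\kappa^6/\varepsilon)\rceil$. The stage costs grow geometrically, and summing them gives the stated bound. ∎

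**Proof of Corollary 5.3.** Work on the event that all reports are correct. Part 1 follows from $|(\hat\beta^v_t)_w-B_{vw}|\le\varepsilon_t$.

For part 2, give the arc $w\to v$ the weight $(\hat\beta^v_t)_w^2$. Arcs that point backward in the true order have $B_{vw}=0$, so their total weight is at most $n\varepsilon_t^2$. A minimum-weight feedback arc set can be approximated within a factor $O(\log n\log\log n)$ in polynomial time (Even et al., 1998). Delete such a set, and sort the remaining graph topologically. Finally, sum the inequality
$$B_{vw}^2\le2(\hat\beta^v_t)_w^2+2\big((\hat\beta^v_t)_w-B_{vw}\big)^2$$
over the backward arcs of this order. ∎

## E. Deferred Proofs from Section 6

We use a standard form of Fano's inequality. Let $t_v$ be the number of samples taken at $v$, and let $\mathrm{kl}$ denote binary relative entropy.

**Lemma E.1.** *Consider a prior on Gaussian models with a common covariance $\Sigma$. Suppose that, for fixed vectors $m^v$, every model has $\mathrm{KL}(\mathcal N(\mu^v,\Sigma)\,\|\,\mathcal N(m^v,\Sigma))\le\iota_v$. Suppose also that each fixed output is correct with prior probability at most $e^{-H}$. Then a learner that is correct with probability at least $1/2$ has $\sum_v\iota_v\,\mathbb E t_v\ge H/2-\ln2$.*

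*Proof.* Compare the true experiment with one in which the samples at $v$ come from $\mathcal N(m^v,\Sigma)$, independently of the model. Observational samples have the same law in both. By the chain rule, the divergence between the two joint laws of model and transcript is at most $\sum_v\iota_v\mathbb Et_v$. The probabilities of a correct output are $p\ge1/2$ and $q\le e^{-H}$. By data processing, the divergence is at least $\mathrm{kl}(p,q)\ge p\ln(1/q)-\ln2$. ∎

**Proof of Theorem 6.1.** Put $a=8\varepsilon\le1/25$.

*Part 1.* Form $\lfloor n/2\rfloor$ independent pairs with unit variances and correlation $a$, and fix an orientation of each pair. If $v\to w$, then $\mu^v=1_v+a1_w$ and $\mu^w=1_w$. Reversing this pair changes only these two interventional laws, each by a divergence of $a^2/(2(1-a^2))\le a^2$.

Since $a>2\varepsilon$, no output is correct for both models. The chain rule and data processing give
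$$a^2\,\mathbb E(t_v+t_w)\ge\mathrm{kl}(1-\alpha,\alpha)\ge\tfrac14\ln(1/\alpha).$$
Summing over the pairs proves the bound. All these models are faithful and share one essential graph.

*A family for parts 2 and 3.* Let $\Sigma=I+\Gamma$, where $\Gamma$ is symmetric with zero diagonal and $\|\Gamma\|\le a$. For any order, regressing each variable on its predecessors gives a Gaussian model in $\mathcal M(2)$ with covariance $\Sigma$.

Write $g=\Gamma1_v$. The regression equations give $\|\beta^v\|\le\|g\|/(1-a)$ and $0\le1-\omega_v\le a^2/(1-a)$. By Lemma 2.2, $\omega_v\mu^v_{N_v}=(g-\Gamma\beta^v)_{N_v}$. Therefore
$$\|\mu^v-1_v-g_{N_v}\|\le2a\|g\|.\tag{7}$$
With $m^v=1_v$, the divergence in Lemma E.1 is at most $(1+2a)^2\|g\|^2/(2(1-a))$. So we may take $\iota_v=\|\Gamma1_v\|^2$.

Let $d$ be a power of two with $n/4<d\le n/2$. Take disjoint sets $Y,Z$ with $|Y|\le d=|Z|$. Let $\Gamma_{YZ}$ consist of $|Y|$ rows of a Hadamard matrix of order $d$, multiplied by $a/\sqrt d$. Set $\Gamma_{ZY}=\Gamma_{YZ}^\top$ and all other entries to zero. Place a uniformly random subset $S\subseteq Z$ after $Y$ in the order, and place $Z\setminus S$ before $Y$.

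Fix $v\in Y$. If one estimate of $\mu^v$ is accurate for both $S$ and $S'$, then (7) gives
$$a\sqrt{|S\triangle S'|/d}\le2\varepsilon+4a^2\le a/2 .$$
So $|S\triangle S'|\le d/4$. By Hoeffding's inequality, a fixed estimate is accurate with prior probability at most $e^{-d/8}$.

*Part 2.* Take $|Y|=d$. Apply Lemma E.1 separately to the learner for each $v\in Y$, which gives $a^2\,\mathbb Et_v\ge d/16-\ln2$. Summing over $Y$ gives $t=\Omega(d^2/a^2)$.

*Part 3.* Choose $v$ with $t_v\le t/n$, and take $Y=\{v\}$. Then $\iota_v=a^2$, and $\iota_w\le a^2/d$ for $w\ne v$. Lemma E.1 gives $a^2t(1/n+1/d)\ge d/16-\ln2$.

*Part 4.* Take $|Y|=|Z|=d$, and let $O$ be uniform on $SO(d)$. All other nodes are isolated, with unit variance.

- For confounding, set $B_{ZY}=aO$ and $u\sim\mathcal N(0,(I-B)(I-B)^\top)$. Then $\Sigma=I$ and $\mu^v=1_v+B1_v$.
- For cycles, also set $B_{YZ}=-aO^\top$, and use $u\sim\mathcal N(0,I)$. On $Y\cup Z$ we have $B^\top=-B$ and $B^2=-a^2I$. On these coordinates, $\Sigma=I/(1+a^2)$ and $\mu^v=(1_v+B1_v)/(1+a^2)$.

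In both cases, $\Sigma$ does not depend on $O$. Taking $m^v=\mu^v_v1_v$, which is also independent of $O$, allows $\iota_v=a^2$.

If one output is correct for both $O$ and $O'$, then $\|O-O'\|_F\le2\varepsilon(1+a^2)\sqrt d/a\le\sqrt d/2$. This means that $\operatorname{tr}(O^\top O')\ge7d/8$.

On $SO(d)$, a function that is $\ell$-Lipschitz in the Frobenius norm exceeds its mean by $\xi$ with probability at most $e^{-(d-2)\xi^2/(24\ell^2)}$ (Meckes, 2019, Theorem 5.17). The function $O\mapsto\operatorname{tr}(O^\top O')$ has mean zero and is $\sqrt d$-Lipschitz. So Lemma E.1 applies with $H=d(d-2)/32$, and it gives $a^2t=\Omega(n^2)$. ∎
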